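# On the convergence of front steepest descent: a short direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Cocchi, Liuzzi, Lucidi and Sciandrone introduced a steepest descent method for unconstrained multiobjective optimization that updates a list of points. They proved that, if the objectives are continuously differentiable and the union of their level sets at one initial point is compact, then every linked sequence has limit points, all of them Pareto-stationary. We give a short, self-contained proof of this theorem. One argument covers both of their linesearches, with and without extrapolation, and every choice of the subsets of objectives allowed by the method. A linked sequence can take only finitely many steps whose stationarity measure exceeds a given positive threshold, because these steps end at uniformly separated points of a bounded set in objective space.

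**Keywords** Multiobjective optimization · Front steepest descent · Armijo-type linesearch · Linked sequences

**Mathematics Subject Classification** 90C29 · 90C30 · 65K05

## 1 Introduction

This note concerns the problem

$$\min_{x\in\mathbb R^n} F(x)=(f_1(x),\dots,f_m(x))^\top, \tag{1}$$

with each $f_i:\mathbb R^n\to\mathbb R$ continuously differentiable. The objectives usually conflict, so one looks for many points representing different compromises among them.

The steepest descent method of Fliege and Svaiter [4] follows a single point and decreases every objective at every step. The method of Cocchi, Liuzzi, Lucidi and Sciandrone [1] maintains a list. It searches along steepest descent directions for subsets of the objectives, and accepts a trial point that improves sufficiently on each member of the list in at least one objective. No objective need decrease monotonically along the resulting chains of points, called linked sequences after [9]. The main theorem of [1] states that, under a compactness assumption on level sets, these sequences have limit points and all of them are Pareto-stationary. It is Proposition 5 there for backtracking and Proposition 7 for extrapolation.

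The proof in [1] is by contradiction. A second, inner contradiction shows that the stepsizes vanish along a subsequence. Further subsequences fix the subset of objectives and one of its indices, so that a failed Armijo test can be passed to the limit. This last stage is carried out again for extrapolation.

The method was adapted to bound constraints in [7]. The shortest related convergence proof we know is that of Lapucci and Mansueto [5, Proposition 6], extended in [6]. It treats a modified method, in which the processing of a nonstationary point begins with a step that decreases all the objectives. It relies on that step, so it does not give the theorem of [1]. It also proceeds by contradiction through nested subsequences, using continuity results and a linesearch lemma from [4].

We prove the theorem for the original method from three observations:

- (i) with either linesearch, a returned stepsize either equals a fixed constant or shows that a certain curve, independent of the list, fails to decrease in some component;
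- (ii) hence the stepsizes are bounded away from zero wherever the stationarity measure is;
- (iii) such steps end at uniformly separated points in objective space, so they are finitely many.

This shows directly that the stationarity measure tends to zero along the whole linked sequence. It needs no nested subsequences, no continuity of the search direction or of the measure, and no separate convergence argument for extrapolation.

The ingredients have precedents. Separation by sufficient decrease comes from direct multisearch [3], and underlies the hypervolume estimates of [2, Lemma 3.1] and [6, 8]. A form of it also appears in the first half of the proof in [1]. That a deleted point remains dominated by the list is used in [1] and stated in [5, Lemma 1]. Bounding stepsizes through uniform continuity is classical [10]. Finally, Proposition 1(ii) below is the computation (35)–(37) of [1], used there to show that extrapolation returns a step. Our contribution is to apply it to backtracking too. This yields observation (i) and removes the list from the stepsize analysis.

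Section 2 fixes the notation. Section 3 recalls the algorithm and derives the properties of its linesearch. Section 4 proves convergence, Sect. 5 checks that the result applies to extrapolation, and Sect. 6 concludes.

## 2 Preliminaries on multiobjective optimization

The relations $\le$ and $<$ between vectors hold componentwise. Thus $u\not<w$ means that $u_i\ge w_i$ for some $i$. We write $\mathbf 1$ for a vector of ones and $\|\cdot\|$ for the Euclidean norm.

For a nonempty $I\subseteq\{1,\dots,m\}$, let $F_I=(f_i)_{i\in I}$. A point $y$ *dominates* $x$ with respect to $I$ if $F_I(y)\le F_I(x)$ and $F_I(y)\ne F_I(x)$. When $I$ is not mentioned, it is the full index set. For a finite $L\subset\mathbb R^n$, let $L^I$ consist of the points of $L$ that no point of $L$ dominates with respect to $I$.

**Definition 1** (*Pareto stationarity*) We call $\bar x$ Pareto-stationary if $\max_{1\le i\le m}\nabla f_i(\bar x)^\top d\ge0$ for every $d\in\mathbb R^n$.

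The steepest descent direction $v^I(x)$ is the unique minimizer in the strongly convex problem

$$\theta^I(x)=\min_{d\in\mathbb R^n}\Big\{\max_{i\in I}\nabla f_i(x)^\top d+\tfrac12\|d\|^2\Big\}. \tag{2}$$

The stationarity measure mentioned above is $|\theta^I(x)|$. For $v=v^I(x)$ and $i\in I$, comparison with $d=0$ gives $\nabla f_i(x)^\top v+\frac12\|v\|^2\le\theta^I(x)\le0$. With the Cauchy–Schwarz inequality, this yields

$$\nabla f_i(x)^\top v\le\theta^I(x),\qquad \|v\|\le2\|\nabla f_i(x)\|\qquad(i\in I). \tag{3}$$

## 3 The front steepest descent algorithm

Fix $\gamma,\delta\in(0,1)$ and $\Delta>0$. The following scheme is Algorithm 3 of [1].

> **Algorithm 1** (front steepest descent)
>
> Start from a finite set $L_0$ of mutually non-dominated points. For $k=0,1,\dots$:
>
> 1. Set $L\leftarrow L_k$.
> 2. Take each $x\in L_k$ in turn. If some nonempty $I$ satisfies $x\in L^I$ and $\theta^I(x)<0$, choose such an $I$ and call the linesearch from $x$ along $v^I(x)$. For each returned step $\alpha$, insert $x+\alpha v^I(x)$ into $L$ and delete the points it dominates.
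> 3. Set $L_{k+1}\leftarrow L$.

Nothing below changes if step 2 is repeated for several sets $I$ at the same point, as in [1, Sect. 6], or if an insertion also deletes older points with the same value of $F$.

Consider one call of the linesearch, with data $x$, $I$, $L$. Put $v=v^I(x)$, $\theta=\theta^I(x)<0$ and

$$\Phi(t)=F_I(x+tv)-\gamma t\theta\,\mathbf 1. \tag{4}$$

A step $\alpha>0$ is *rejected* if $F_I(y)<\Phi(\alpha)$ for some $y\in L^I$, and *accepted* otherwise. In these terms, Algorithm 4 of [1] reads as follows.

> **Algorithm 2** (backtracking)
>
> Return the first accepted step among $\Delta,\ \delta\Delta,\ \delta^2\Delta,\dots$

**Definition 2** (*Admissible step*) A step $\alpha$ is admissible if it is accepted and

$$\alpha=\Delta\qquad\text{or}\qquad\Phi(\alpha/\delta)\not<\Phi(\alpha). \tag{5}$$

**Proposition 1** *The following statements hold at every call of the linesearch.*

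*(i) If $\alpha$ is accepted and $y$ is a current or former member of the list, then*

$$f_i(x+\alpha v)\le f_i(y)-\gamma\alpha|\theta|\quad\text{for some } i\in I. \tag{6}$$

*(ii) If $\alpha$ is accepted and $\alpha/\delta$ is rejected, then $\alpha$ is admissible.*

*(iii) Every sufficiently small $\alpha>0$ is accepted.*

*In particular, Algorithm 2 terminates and returns an admissible step.*

*Proof* (i) A point is deleted only when a point with no larger objective values is inserted, and $L$ is finite. So some $y'\in L^I$ satisfies $F_I(y')\le F_I(y)$. Acceptance gives $F_I(y')\not<\Phi(\alpha)$. Hence $F_I(y)\not<\Phi(\alpha)$, which is (6).

(ii) Some $y\in L^I$ satisfies $F_I(y)<\Phi(\alpha/\delta)$, while $F_I(y)\not<\Phi(\alpha)$. Hence $\Phi(\alpha/\delta)\not<\Phi(\alpha)$.

(iii) By (3), $\Phi'(0)\le(1-\gamma)\theta\mathbf 1<0$. Thus $\Phi(\alpha)<\Phi(0)=F_I(x)$ for small $\alpha>0$. Such a step is accepted because $x\in L^I$. □

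## 4 Convergence analysis

**Definition 3** (*Linked sequence* [1, 9]) An infinite sequence $\{z_k\}$ with $z_k\in L_k$ is linked if, for every $k$, the point $z_{k+1}$ is produced at iteration $k$ by a linesearch from $z_k$.

We write $I_k,v_k,\theta_k,\Phi_k$ for the data of that linesearch and $\alpha_k$ for the step, so that $z_{k+1}=z_k+\alpha_kv_k$ and $\theta_k=\theta^{I_k}(z_k)<0$.

**Assumption 1** For some $x_0\in L_0$, the set $\mathcal L=\bigcup_{i=1}^m\{x\in\mathbb R^n: f_i(x)\le f_i(x_0)\}$ is compact.

In [1] the point $x_0$ is also required to be nonstationary. We do not need this.

**Proposition 2** *Suppose that Assumption 1 holds and that Algorithm 1 uses only admissible steps, as it does with Algorithm 2. Then every linked sequence $\{z_k\}$ has limit points, $\theta_k\to0$, and every limit point is Pareto-stationary for problem (1).*

*Proof* By (6) with $y=x_0$, every $z_{k+1}$ lies in $\mathcal L$. So $\{z_k\}$ is bounded and has limit points. By (3), $\{v_k\}$ is bounded too.

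Fix $\varepsilon>0$ and let $K_\varepsilon=\{k:\theta_k\le-\varepsilon\}$. The gradients are uniformly continuous on bounded sets, so there is $\tau>0$ such that

$$\big(\nabla f_i(z_k+tv_k)-\nabla f_i(z_k)\big)^\top v_k<(1-\gamma)\varepsilon\quad\text{for all } i,\ k \text{ and } t\in[0,\tau].$$

For $k\in K_\varepsilon$ and $t\in[0,\tau]$, relations (3) and (4) then give

$$\Phi_k'(t)<(1-\gamma)(\theta_k+\varepsilon)\mathbf 1\le0.$$

Thus every component of $\Phi_k$ is strictly decreasing on $[0,\tau]$, and (5) forces $\alpha_k\ge a:=\min\{\Delta,\delta\tau\}$. Now (6) with $y=z_{\ell+1}$ shows that

$$\|F(z_{k+1})-F(z_{\ell+1})\|_\infty\ge\gamma a\varepsilon\qquad\text{for all } k\in K_\varepsilon \text{ and } \ell<k. \tag{7}$$

The bounded set $F(\mathcal L)$ cannot contain infinitely many points at mutual distance at least $\gamma a\varepsilon$. Hence $K_\varepsilon$ is finite for every $\varepsilon>0$, that is, $\theta_k\to0$.

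Finally, let $\bar x$ be a limit point, $d\in\mathbb R^n$ and $s>0$. Testing (2) with $sd$ gives

$$\theta_k\le s\max_{1\le i\le m}\nabla f_i(z_k)^\top d+\tfrac12s^2\|d\|^2.$$

Pass to the limit along a subsequence converging to $\bar x$, divide by $s$, and let $s\downarrow0$. We obtain $\max_i\nabla f_i(\bar x)^\top d\ge0$. □

**Remark 1** The same argument gives a count if the gradients are Lipschitz continuous on $\mathbb R^n$ with constant $M>0$. The inequality preceding (3) then yields

$$\Phi_k'(t)\le\big((1-\gamma)\theta_k+(Mt-\tfrac12)\|v_k\|^2\big)\mathbf 1<0\qquad\text{for } 0\le t\le \tfrac1{2M}.$$

So (7) holds with $a=\min\{\Delta,\delta/(2M)\}$ for every $\varepsilon$. Let $D$ be the $\ell_\infty$-diameter of $F(\mathcal L)$. Covering this set by half-open cubes of side $\gamma a\varepsilon$ gives $|K_\varepsilon|\le\big(1+D/(\gamma a\varepsilon)\big)^m$. Bounds of this type for other list-based methods are obtained from the hypervolume in [2, 8].

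## 5 The linesearch with extrapolation

The second linesearch of [1], Algorithm 5 there, starts from an arbitrary $\Delta_k>0$ and may return several steps. The sequence $\{\Delta_k\}$ need not be bounded, nor bounded away from zero. An intermediate step $\alpha$ is kept when

$$F_I\Big(x+\frac\alpha\delta v\Big)\not<F_I(x+\alpha v)+\gamma\,\frac{1-\delta}{\delta}\,\alpha\theta\,\mathbf 1.$$

Subtracting $\gamma(\alpha/\delta)\theta\mathbf 1$ from both sides turns this test into $\Phi(\alpha/\delta)\not<\Phi(\alpha)$, the second alternative in (5).

> **Algorithm 3** (extrapolation)
>
> 1. If $\Delta_k$ is rejected, return the first accepted step among $\delta\Delta_k,\ \delta^2\Delta_k,\dots$
> 2. Otherwise set $\alpha\leftarrow\Delta_k$. While $\alpha/\delta$ is accepted: store $\alpha$ if $\Phi(\alpha/\delta)\not<\Phi(\alpha)$, and in either case set $\alpha\leftarrow\alpha/\delta$.
> 3. Return the stored steps together with the final $\alpha$.

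**Proposition 3** *Under Assumption 1, every call of Algorithm 3 within Algorithm 1 terminates and returns a nonempty set of admissible steps. Hence, with this linesearch too, every linked sequence has limit points, $\theta_k\to0$, and every limit point is Pareto-stationary for problem (1).*

*Proof* Step 1 terminates by Proposition 1(iii). By (6) with $y=x_0$, an accepted $\alpha$ satisfies $x+\alpha v\in\mathcal L$, and $\gamma\alpha|\theta|$ is at most the diameter of $F(\mathcal L)$. So the accepted steps of a call are bounded, and step 2 terminates.

The stored steps are admissible by definition. The step returned in step 1 and the final $\alpha$ in step 3 are admissible by Proposition 1(ii). Proposition 2 therefore applies. □

**Remark 2** In [1] the final $\alpha$ is part of the description of the linesearch, through conditions (29)–(30), but is absent from the pseudocode. Omitting it leaves a possibly empty set of admissible steps, so the conclusions on linked sequences hold under either reading.

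## 6 Concluding remarks

Propositions 2 and 3 recover Propositions 5 and 7 of [1] in full, for continuously differentiable objectives under Assumption 1. The proof separates the two roles of the linesearch. Condition (5), which does not involve the list, keeps steps from being too short. Inequality (6), the only point at which the list enters the convergence argument, keeps new objective vectors away from old ones. Compactness then leaves room for only finitely many steps of a linked sequence with $\theta_k\le-\varepsilon$.
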